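\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{Log-Star Convergence Laws for Sampled Bellman Operators\\ with Self-Trained Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discounted Markov decision process whose controller plays the best of $N$ random candidate actions, and let the law of the action played become the sampling distribution of the next round. For a fixed objective, $k$ such rounds are worth one pool of size $N^k$. This paper finds the rate when the objective is the controller's own, exactly computed, $Q$-function. The values converge to the optimum for every $N\ge2$, but the worst-case gap after $k$ rounds is of exact order $\beta^{\log^*k}$, where $\beta$ is the discount factor and $\log^*$ inverts the tower of exponentials. The slowdown requires neither a long horizon nor irregular data, and it can last forever. On an open family of two-state models with quadratic rewards and affine transitions, started from suitable Gaussian proposals, the gap equals $\exp(-2^{(1+o(1))\log^*k})$ as $k\to\infty$. It therefore decays more slowly than the reciprocal of any fixed iterate of the logarithm, although a nonadaptive pool of size $k$ has gap $O(k^{-2})$. Adding to each pool a single candidate from the initial distribution restores geometric convergence on these models.
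\end{abstract}

\section{Introduction}

Consider a discounted Markov decision process (MDP) in which maximization over actions is replaced by a choice among $N$ independent draws from a proposal distribution. Dai and Zhang \cite{DZ} computed the cost of this replacement for a \emph{fixed} proposal. When the near-optimal actions obey a volume law with exponent $\alpha$, the value gap is of order $N^{-1/\alpha}$, which is $N^{-2/d}$ for a quadratic optimum in dimension $d$. They also described the law of the selected action, and left the design of the proposal open. The methods that motivate their model, such as the cross-entropy method \cite{dB} and Sampled MuZero \cite{Hub}, do not keep the proposal fixed. They train it on the candidates that were favored, in the hope that a small pool used repeatedly will do the work of a large one.

The object of this paper is the exact form of that loop: the law of the winner becomes the next proposal. Does a fixed pool size then suffice to reach the optimal value, and how many rounds are needed? If the ranking of the actions never changes, the best of $N$ winners of pools of size $N$ is the best of $N^2$ draws, and the gap after $k$ rounds is of order $N^{-k/\alpha}$. In an MDP the ranking depends on the continuation values, which the loop itself improves. It is shown here that this dependence preserves convergence but can replace $k$ by $\log^*k$ in the rate.

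The random-candidate Bellman operator goes back to \cite{Bou,EMaQ}. For a fixed objective, the composition rule above is classical in the theory of tournament selection \cite{BT}, and convergence of the corresponding infinite-population algorithm is proved in \cite{ZM}. The same iteration underlies best-of-$N$ distillation of language models \cite{RAFT,BOND}. Its limit for a fixed reward is identified in \cite[Theorem~1]{WIND}, and \cite[Theorem~D.7]{POND} treats other rank weights, again for a fixed reward. In MDPs, refitting a policy to highly ranked actions is used in \cite{Abd,Neu}. The premature convergence reported in \cite{Abd,GLL} concerns refits within a Gaussian family, whereas the refit here is exact. Among other exact methods, policy iteration has gap $O(\beta^k)$ and is a Newton method \cite{PB}, and the natural policy gradient has gap $O(1/k)$ \cite{AKLM}. The closest lower bound is due to Li, Wei, Chi, and Chen \cite{LWCC}: softmax policy gradient can need a number of steps doubly exponential in $1/(1-\beta)$. Their idea of compounding delays along a chain of states is used in Section~3.

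None of these works gives a rate for the winner iteration with a changing $Q$-function. A chain construction, moreover, only produces a long transient on any given model. The main theorem below concerns the asymptotic rate on one fixed smooth model, and its mechanism is different. While one state is stuck, the other concentrates on the best response to the resulting error and nearly erases its own optimal action. When the first state recovers, the second is stuck for exponentially longer. The difficulty is to prove that the two states never recover together, which would end the alternation.

\paragraph{Contributions}
Let $W_k$ be the value after $k$ rounds and $V^\star$ the optimal value.
\begin{enumerate}
\item[(i)] \emph{Global convergence and the sharp worst-case rate.} For continuous data, proposals of full support, and every $N\ge2$, one has $W_k\uparrow V^\star$ (Proposition~\ref{prop:conv}). Under polynomial coverage the gap is $O(\beta^{\log^*k})$, uniformly in the number of states. Deterministic two-action models with uniform initial proposals attain this order (Theorem~\ref{thm:worst}).
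\item[(ii)] \emph{The log-star law on a fixed smooth model.} With nondegenerate optimal actions, one exponentiation of the number of rounds suffices to square the gap (Proposition~\ref{prop:upper}). This is sharp on an open family of two-state linear-quadratic models, where an open set of initial proposals yields
\[
\lim_{k\to\infty}\frac{\log_2\log(1/\norm{V^\star-W_k})}{\log^*k}=1
\]
(Theorem~\ref{thm:main}). The result holds for every discount factor and every $N\ge2$.
\item[(iii)] \emph{Repair by one fresh candidate.} With one extra draw from the initial proposal in each pool, the number of rounds needed in (i) is nearly linear in $1/(1-\beta)$, and the convergence in (ii) is geometric (Theorem~\ref{thm:fresh}).
\end{enumerate}

\paragraph{Organization and notation}
Section~2 defines the iteration and proves convergence. Sections~3 and~4 give the worst-case rate and the upper bound for nondegenerate models. Section~5 develops the tools for linear-quadratic models, and Section~6 proves the main theorem. Section~7 treats the fresh candidate, Section~8 gives examples, and Section~9 concludes.

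Logarithms without a subscript are natural, and $\log^*t$ is the number of applications of $\log$ needed to bring $t$ to at most $1$. The letters $c,C$ denote positive constants that may change between occurrences, $\asymp$ denotes comparison up to such constants, and $B(u,\eta)$ is an open Euclidean ball.

\section{Self-Trained Random-Candidate Model}

\subsection{The Sampled Bellman Operator}

The state space is $\X=\{1,\dots,n\}$, each action set $\U_x$ is a nonempty compact subset of a Euclidean space, and $\beta\in(0,1)$. The rewards $r_x$ and transition probabilities $p_{xy}$ are continuous on $\U_x$, with $\sum_yp_{xy}\le1$. The missing mass is the probability of termination. Put
\[
P_{x,u}V=\sum_yp_{xy}(u)V(y),\qquad Q_V(x,u)=r_x(u)+\beta P_{x,u}V,\qquad (\T V)(x)=\max_{u}Q_V(x,u).
\]
For proposals $\mu=(\mu_x)$ and an integer $K\ge1$, the sampled operator of \cite{DZ} is
\[
(\T^\mu_KV)(x)=\E\max_{i\le K}Q_V(x,U_i),\qquad U_1,\dots,U_K\ \text{i.i.d.\ with law }\mu_x .
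\]
These operators are monotone $\beta$-contractions in the sup norm, and $\T^\mu_K\le\T$. Let $V^\star$ be the fixed point of $\T$, and let $\Delta_x(u)=V^\star(x)-Q_{V^\star}(x,u)\ge0$.

\subsection{The Winner Iteration}

Fix integers $N\ge2$ and $M\ge1$, and initial proposals $\mu_0=(\mu_{x,0})$ of full support. Round $k\ge0$ has two parts.
\begin{enumerate}
\item \emph{Evaluation.} Let $W_k$ be the fixed point of $\T^{\mu_k}_M$, and put $Q_k=Q_{W_k}$.
\item \emph{Refitting.} Let $\mu_{x,k+1}$ be the law of the maximizer of $Q_k(x,\cdot)$ among $N$ independent draws from $\mu_{x,k}$, ties going to the first such draw.
\end{enumerate}
For $M=N$, $W_k$ is the optimal finite-pool value studied in \cite{DZ}, and $\mu_{k+1}$ is the associated selection law. For $M=1$, $W_k$ is the value of the randomized policy $\mu_k$. All results hold for every $M$. Write $V_K$ for the fixed point of $\T^{\mu_0}_K$, and
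\[
w_k=V^\star-W_k\ge0,\qquad \eps_k=\sum_xw_k(x).
\]
With $U_i$ drawn from $\mu_{x,k}$, the evaluation equation gives
\begin{equation}\label{eq:gap}
w_k(x)=\E\min_{i\le M}\{\Delta_x(U_i)+\beta P_{x,U_i}w_k\},
\qquad
\norm{w_k}\le\frac1{1-\beta}\max_x\int\Delta_x\,d\mu_{x,k}.
\end{equation}
A \emph{lower set at round $k$} is a set of the form $\{Q_k(x,\cdot)\le t\}$ or $\{Q_k(x,\cdot)<t\}$.

\begin{lemma}[Selection inequalities]\label{lem:sel}
Fix a state $x$.
\begin{enumerate}
\item[(a)] Every Borel set $E$ satisfies $\mu_{x,k}(E)^N\le\mu_{x,k+1}(E)\le N\mu_{x,k}(E)$. The first inequality is an equality if $E$ is a lower set at round $k$.
\item[(b)] If $E_j\supseteq E_{j+1}\supseteq\dots\supseteq E_k$ and each $E_i$ is a lower set at round $i$, then
$\mu_{x,k}(E_k)\le\mu_{x,j}(E_j)^{N^{k-j}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The winner lies in $E$ if all draws do, and only if some draw does. It lies in a lower set exactly when all draws do. Part (b) follows by iterating $\mu_{x,i+1}(E_{i+1})\le\mu_{x,i+1}(E_i)=\mu_{x,i}(E_i)^N$.
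\end{proof}

\begin{proposition}[Monotone global convergence]\label{prop:conv}
The values $W_k$ increase to $V^\star$, and
\begin{equation}\label{eq:compare}
W_k\ge\T^{\mu_j}_{N^{k-j}}W_j\qquad(j\le k).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sel}(a), $Q_k(x,\cdot)$ is stochastically larger under $\mu_{x,k+1}$ than under $\mu_{x,k}$. Hence $\T^{\mu_{k+1}}_MW_k\ge W_k$, and iterating this monotone contraction gives $W_{k+1}\ge W_k$. The sets $E_i=\{Q_i(x,\cdot)\le t\}$ therefore decrease in $i$. By Lemma~\ref{lem:sel}(b), $Q_k(x,\cdot)$ under $\mu_{x,k}$ stochastically dominates the maximum of $Q_j(x,\cdot)$ over $N^{k-j}$ draws from $\mu_{x,j}$. Since $W_k(x)\ge\int Q_k(x,\cdot)\,d\mu_{x,k}$, this proves \eqref{eq:compare}.

Let $W_\infty=\lim W_k\le V^\star$. Each $\mu_{x,j}$ has full support by Lemma~\ref{lem:sel}(a), so letting $k\to\infty$ in \eqref{eq:compare} gives $W_\infty\ge\T W_j$. Thus $W_\infty\ge\T W_\infty$, which implies $W_\infty\ge V^\star$.
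\end{proof}

\begin{lemma}[Counting exponentiations]\label{lem:tower}
Let $k_h\to\infty$ and $A\ge1$. If $k_{h+1}\le e^{Ak_h}$ for large $h$, then $\log^*k_h\le h+O(1)$. If $k_{h+1}\ge e^{k_h/A}$ for large $h$, then $\log^*k_h\ge h-O(1)$.
\end{lemma}

\begin{proof}
In the first case $b_h=2Ak_h$ satisfies $b_{h+1}\le2Ae^{b_h/2}\le e^{b_h}$ for large $h$. In the second, $b_h=k_h/(2A)$ satisfies $b_{h+1}\ge e^{2b_h}/(2A)\ge e^{b_h}$ for large $h$.
\end{proof}

\section{The Sharp Worst-Case Rate}

Lemma~\ref{lem:sel}(a) contains an asymmetry. A set that is ranked last for $t$ rounds has its mass raised to the power $N^t$, but it regains at most a factor $N$ per round. Consequently one Bellman step can cost one exponentiation of the elapsed time.

\begin{assumption}[Polynomial coverage]\label{ass:cov}
The rewards satisfy $|r_x|\le1$, and there are $c_0\in(0,1]$ and $d\ge0$ such that
$\mu_{x,0}\{Q_V(x,\cdot)\ge(\T V)(x)-\eta\}\ge c_0\eta^d$
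for all $x$, all $\eta\in(0,1]$, and all $V$ with $\norm V\le(1-\beta)^{-1}$.
\end{assumption}

For finite action sets the coverage bound holds with $d=0$. It also holds for Lipschitz data whenever $\mu_{x,0}(B(u,\eta))\ge c\eta^d$ for all $u\in\U_x$ and $\eta\le1$.

\begin{theorem}[Worst-case rate]\label{thm:worst}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:cov}, $\norm{w_k}\le C\beta^{\log^*k}$ for all $k$, where $C$ depends only on $N,\beta,c_0,d$.
\item[(b)] There are $c,C$, depending only on $N$ and $M$, with the following property. For every $k$ and $\beta$, some deterministic MDP with at most $\log^*k+C$ states, two actions per state, rewards in $[-1,0]$, and uniform initial proposals has $\norm{w_k}\ge c\beta^{\log^*k+C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:sel}(a), the actions that maximize $Q_j(x,\cdot)$ up to $\eta$ have $\mu_{x,j}$-mass at least $(c_0\eta^d)^{N^j}$. Since $|Q_j|\le(1-\beta)^{-1}$, \eqref{eq:compare} yields
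\[
W_k\ge\T W_j-\eta-\frac2{1-\beta}\exp\bigl(-N^{k-j}(c_0\eta^d)^{N^j}\bigr).
\]
Put $k_0=0$ and $k_{h+1}=k_h+A(h+1)N^{k_h}$, and take $j=k_h$, $k=k_{h+1}$, and $\eta=(\beta/2)^h$. For a large integer $A=A(N,\beta,c_0,d)$ the last term is at most $\eta$. Thus $\norm{w_{k_{h+1}}}\le\beta\norm{w_{k_h}}+2(\beta/2)^h$, and $\norm{w_{k_h}}\le C\beta^h$. As $k_h\ge h$, Lemma~\ref{lem:tower} gives $\log^*k_h\le h+O(1)$. Monotonicity of $w_k$ completes the proof.

(b) Let $\zeta_1=1$ and $\zeta_i=c(1+1/i)$ for $2\le i\le n$, with $c<1/2$ to be chosen. At state $i$, the action \emph{stop} pays $-\beta^{i-1}\zeta_i$ and terminates. The action \emph{go} pays $0$ and leads to $i-1$, or terminates if $i=1$. Then $V^\star=0$. Write $w_k(i)=\beta^{i-1}g_k(i)$ and $g_k(0)=0$, and let $\pi_k(i)$ be the proposal probability of go. By \eqref{eq:gap}, $g_k(i)$ is the expected minimum of $M$ draws, each equal to $g_k(i-1)$ with probability $\pi_k(i)$ and to $\zeta_i$ otherwise. In particular,
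\begin{equation}\label{eq:chain}
g_k(i)\ge(1-M\pi_k(i))\,\zeta_i .
\end{equation}
Let $t_i=\min\{k:g_k(i-1)\le\zeta_i\}$, which is finite by Proposition~\ref{prop:conv}. For $k<t_i$, stop is strictly preferred at $i$, and $g_k(i)\ge\zeta_i>\zeta_{i+1}$. Hence $t_{i+1}\ge t_i$, and Lemma~\ref{lem:sel}(a) gives
\begin{equation}\label{eq:recover}
\pi_k(i)\le N^{k-t_i}\,2^{-N^{t_i}}\qquad(k\ge t_i).
\end{equation}
For $i\ge2$ one has $1-\zeta_{i+1}/\zeta_i=(i+1)^{-2}$. Taking $k=t_{i+1}$ in \eqref{eq:chain} and \eqref{eq:recover} therefore gives
\[
t_{i+1}\ge t_i+N^{t_i}\log_N2-\log_N\bigl(M(i+1)^2\bigr).
\]
Choose $t_*\ge2$ such that $N^t\log_N2-\log_N(M(t+1)^2)\ge N^{t/2}$ for all $t\ge t_*$. Since $g_k(1)=2^{-MN^k}$, a small $c=c(N,M)$ ensures $t_2\ge t_*$. By induction, $t_i\ge\max\{i,t_*\}$ and $t_{i+1}\ge t_i+N^{t_i/2}$. The times $t_i$ depend on neither $n$ nor $\beta$, so Lemma~\ref{lem:tower} gives $\log^*t_n>n-C$ for an integer $C=C(N,M)\ge2$. With $n=\log^*k+C$ it follows that $k<t_n$, and so $w_k(n)\ge c\beta^{n-1}$.
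\end{proof}

\begin{remark}
The constants in (b) do not depend on $\beta$. Reaching a fixed accuracy can thus require a tower of exponentials whose height is proportional to the effective horizon $1/(1-\beta)$.
\end{remark}

\section{Nondegenerate Optimal Actions}

Near a nondegenerate optimum, policy iteration squares the error at each step. The winner iteration does so at each exponentiation.

\begin{assumption}[Nondegeneracy]\label{ass:smooth}
The $p_{xy}$ are Lipschitz. There are $u_x^\star\in\U_x$ and $c_1,c_2,c,d>0$ such that
$c_1|u-u_x^\star|^2\le\Delta_x(u)\le c_2|u-u_x^\star|^2$ on $\U_x$, and $\mu_{x,0}(B(u_x^\star,\eta))\ge c\eta^d$ for $\eta\le1$.
\end{assumption}

\begin{proposition}[Squaring of the gap]\label{prop:upper}
Under Assumption~\ref{ass:smooth}, if $\eps_j\le\eta\le1$ and $k\ge j$, then
\begin{equation}\label{eq:local}
\eps_k\le C\eta^2+C\max_x\bigl(1-\mu_{x,j}(B(u_x^\star,\eta))\bigr)^{N^{k-j}} .
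\end{equation}
Consequently $\eps_k\le\exp(-c\,2^{\log^*k})$ for all large $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Fix $x$, translate so that $u_x^\star=0$, and put
\[
g_i(u)=Q_i(x,0)-Q_i(x,u)=\Delta_x(u)+\beta(P_{x,u}-P_{x,0})w_i .
\]
Let $\Lambda$ be a Lipschitz constant of the $p_{xy}$. Because $w_i$ decreases componentwise, for $i\ge j$,
\[
|g_i(u)-\Delta_x(u)|\le\Lambda\eta|u|,\qquad |g_{i+1}(u)-g_i(u)|\le\Lambda|u|(\eps_i-\eps_{i+1}).
\]
Choose $K>0$ with $c_1K^2-\Lambda K>c_2+\Lambda+\Lambda K$, and let
\[
G_i=\bigl\{u\in\U_x: g_i(u)\le(c_2+\Lambda)\eta^2+\Lambda K\eta(\eps_j-\eps_i)\bigr\}.
\]
The first estimate shows that $G_i\subseteq B(0,K\eta)$ and $G_j\supseteq\U_x\cap B(0,\eta)$. The second then shows that $G_i\subseteq G_{i+1}$. The complements of the $G_i$ are decreasing lower sets, and $\Delta_x\le c_2K^2\eta^2$ on $G_k$. Lemma~\ref{lem:sel}(b) and \eqref{eq:gap} now give \eqref{eq:local}.

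\emph{Step 2: iteration.} By Lemma~\ref{lem:sel}(a), $\mu_{x,j}(B(u_x^\star,\eta))\ge(c\eta^d)^{N^j}$. Hence there is $C'\ge1$ such that $\eps_k\le C'\eta^2$ once $k-j\ge CN^j\log(2/\eta)$. Let $\eta_h=e^{-2^h}/C'$, choose $k_0$ with $\eps_{k_0}\le\eta_0$, and put $k_{h+1}=k_h+A2^hN^{k_h}$ for a large integer $A$. Then $\eps_{k_h}\le\eta_h$ for all $h$, and $\log^*k_h\le h+O(1)$ by Lemma~\ref{lem:tower}.
\end{proof}

\section{Targets and Debts in Linear-Quadratic Models}

\subsection{The Moving Target}

\begin{assumption}[Coupled linear-quadratic model]\label{ass:LQ}
There are two states, each $\U_x$ is an interval, each $r_x$ is a strictly concave quadratic, and each $p_{xy}$ is affine. The optimal actions are interior. At each state $x$, the slopes of $p_{x1}$ and $p_{x2}$ are nonzero and have the same sign.
\end{assumption}

These conditions are open among two-state models with quadratic rewards and affine transitions. After an affine change of each action variable,
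\begin{equation}\label{eq:normal}
\U_x\supseteq[-1,1],\qquad\Delta_x(u)=\gamma_xu^2,\qquad p_{xy}(u)=P^\star_{xy}-q_{xy}u,\qquad\gamma_x,q_{xy}>0 .
\end{equation}
Define the \emph{target} $\theta_{x,k}=\beta(qw_k)(x)/(2\gamma_x)$. Then
\[
V^\star(x)-Q_k(x,u)=\gamma_x\bigl[(u-\theta_{x,k})^2-\theta_{x,k}^2\bigr]+\beta(P^\star w_k)(x),
\]
so the winner is the draw nearest to the target. Each target decreases to $0$, and $\theta_{1,k}\asymp\theta_{2,k}\asymp\eps_k$. Solving \eqref{eq:gap} for $w_k$ gives
\begin{equation}\label{eq:feedback}
\theta_{x,k}=\sum_y\kappa_{xy}\bigl(\rho_{y,k}-\theta_{y,k}^2\bigr),\qquad
\kappa_{xy}=\frac{\beta\gamma_y}{2\gamma_x}\bigl(q(I-\beta P^\star)^{-1}\bigr)_{xy}>0,
\end{equation}
where $\rho_{y,k}=\E\min_{i\le M}(U_i-\theta_{y,k})^2$ with $U_i$ drawn from $\mu_{y,k}$.

In this section and in Section~6.1, the initial proposals have continuous densities whose smallest value is $\sigma\in(0,1/2]$. In particular the targets are positive. It is also assumed that $\theta_{x,0}\le\bar\theta$, where $\bar\theta\le1/4$ is fixed so that $4\bar\theta\sum_y\kappa_{xy}\le1$ for both $x$. In Sections~5 and~6, constants depend only on the model, $N$, and $M$, and \emph{not} on the initial proposals.

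\subsection{The Debt of an Action}

Let $f_{x,k}$ be the density of $\mu_{x,k}$. The index $x$ is dropped when only one state is involved. Define
\[
\Phi_k(v)=-\log_N\mu_k\{u:|u-\theta_k|\ge v-\theta_k\},\qquad
D_k(u)=(N-1)\sum_{i<k}\Phi_i(2\theta_i-u).
\]
The function $\Phi_k$ is nondecreasing, vanishes for $v\le\theta_k$, and is finite and continuous for $v\le1$. It is large when $\mu_k$ is concentrated on $(2\theta_k-v,v)$. The \emph{debt} $D_k(u)$ records the losses of the action $u$ while it lies to the left of the target. It is nonincreasing in $u$ and nondecreasing in $k$, and
\begin{equation}\label{eq:frozen}
D_k(u)=D_\infty(u)\qquad\text{if }u\ge\theta_k .
\end{equation}
The next lemma shows that the debt is essentially the round at which the proposal passes $u$.

\begin{lemma}[Blocking and passing]\label{lem:debt}
For all $k$:
\begin{enumerate}
\item[(a)] $\Phi_{k+1}\ge N\Phi_k$, and $D_k(0)\le N^k\log_N(1/\sigma)$;
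\item[(b)] $\mu_k(-\infty,u]\le N^{k-D_k(u)}$ for $u\ge0$;
\item[(c)] $\Phi_k(v)\ge k-D_k(u)+\log_N\mu_0[u,v]$ for $0\le u<v\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v>\theta_k$, the set defining $\Phi_k(v)$ is $\{u\ge v\}\cup\{u\le2\theta_k-v\}$. It is a lower set at round $k$ and shrinks as $k$ grows, so Lemma~\ref{lem:sel}(b) gives the first claim of (a). For $v=2\theta_i$ the set contains $[-1,0]$, whose $\mu_i$-mass is at least $\sigma^{N^i}$. Summing over $i<k$ gives the second claim.

The density of the winner at $u$ is $Nf_k(u)$ times the $(N-1)$st power of the mass farther from $\theta_k$ than $u$. That mass is $N^{-\Phi_k(u)-\Phi_k(2\theta_k-u)}$, at most one of the two exponents being nonzero. Therefore
\begin{equation}\label{eq:density}
f_k(u)=f_0(u)\,N^{\,k-D_k(u)-(N-1)\sum_{i<k}\Phi_i(u)} .
\end{equation}
Integrating over $(-\infty,u]$ gives (b). By (a), $(N-1)\sum_{i<k}\Phi_i(v)\le\Phi_k(v)$. Integrating over $[u,v]$ thus gives $1\ge\mu_0[u,v]N^{k-D_k(u)-\Phi_k(v)}$, which is (c).
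\end{proof}

\begin{lemma}[Feedback]\label{lem:feedback}
Let $x\ne y$.
\begin{enumerate}
\item[(a)] If $0<u\le1$ and $\mu_{y,k}[-u,u]\le u$, then $\theta_{x,k}\ge\kappa_{xy}u^2(1-Cu)$.
\item[(b)] If $\Phi_{y,k}(v)\ge L$ and $\Phi_{x,k}(v')\ge L$ with $L>0$, then $\theta_{x,k}\le\kappa_{xy}v^2+C(v'^2+N^{-L})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One may assume $\theta_{x,k}\le\kappa_{xy}u^2$, so both targets are at most $Cu^2$. With probability at least $1-Mu$, all $M$ draws at $y$ avoid $[-u,u]$. Hence $\rho_{y,k}\ge u^2(1-Cu)$, and \eqref{eq:feedback} gives the claim.

(b) Here $v>\theta_{y,k}>0$, so $\rho_{y,k}\le(v-\theta_{y,k})^2+CN^{-L}\le v^2+CN^{-L}$. The same holds for $\rho_{x,k}$ with $v'$. Apply \eqref{eq:feedback}.
\end{proof}

\subsection{A Deceleration Estimate}

The two states could recover together if a target jumped at an unfortunate moment. The next two lemmas exclude such jumps. The first rests on the fact that selection toward a point never decreases the slope of the log-odds of the distribution function. For one-sided selection this is a case of the Moore--Shannon inequality \cite{MS}.

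\begin{lemma}[Persistence of steepness]\label{lem:steep}
If $\eta>0$ and $v+\eta\le1$, then for all $k$,
\[
\Phi_k(v+\eta)-\Phi_k(v)\ge c\,\sigma\eta\min\{1,\Phi_k(v)\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the log-odds slope.} Let $F_k$ be the distribution function of $\mu_k$. The claim is that $f_k/(F_k(1-F_k))$ is nondecreasing in $k$ at every $u\in(-1,1)$. By symmetry let $u\le\theta_k$. Put $A=F_k(u)$, $A'=F_{k+1}(u)$, and $\phi=N^{-\Phi_k(2\theta_k-u)}\ge A$, so that $f_{k+1}(u)=N\phi^{N-1}f_k(u)$. If the winner is at most $u$, then all draws lie in the lower set of mass $\phi$, and one of them is at most $u$. Thus $A^N\le A'\le\phi^N-(\phi-A)^N$, and by continuity $A'=\tau^N-(\tau-A)^N$ for some $\tau\in[A,\phi]$. For all $\zeta\in[0,1]$,
\[
(1+\zeta+\dots+\zeta^{N-1})(1-\tau^N+\tau^N\zeta^N)\le N(1-\tau+\tau\zeta),
\]
because the left side is convex in $\zeta$, the right side is affine, and the inequality holds at $\zeta=0$ and $\zeta=1$. Taking $\zeta=1-A/\tau$ and multiplying by $\tau^{N-1}A$ gives
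\[
A'(1-A')\le N\tau^{N-1}A(1-A)\le N\phi^{N-1}A(1-A),
\]
as claimed. Since $f_0\ge\sigma$, it follows that $f_k\ge4\sigma F_k(1-F_k)$ on $(-1,1)$.

\emph{Step 2: the two tails.} For $\theta_k<v<1$ let $\phi(v)=N^{-\Phi_k(v)}=F_k(2\theta_k-v)+1-F_k(v)$. Both $F_k(v)$ and $1-F_k(2\theta_k-v)$ are at least $1-\phi(v)$. Step~1 therefore gives
\[
-\phi'(v)=f_k(v)+f_k(2\theta_k-v)\ge4\sigma\phi(v)(1-\phi(v)).
\]
Hence $\Phi_k'\ge4\sigma(1-N^{-\Phi_k})/\log N\ge c\sigma\min\{1,\Phi_k\}$, and integration proves the lemma. The case $v\le\theta_k$ is trivial.
\end{proof}

\begin{lemma}[Deceleration]\label{lem:slow}
If $\eta\in(0,1]$ and $k\ge\exp\exp\bigl(C/(\sigma\eta)^2\bigr)$, then $\theta_{x,k}-\theta_{x,4k}\le\eta$ for both $x$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $C\eta$ for $\eta\le1/4$. Write $D=D_\infty$. By \eqref{eq:frozen}, $D$ is finite and continuous on $(0,\infty)$ and vanishes on $[\bar\theta,\infty)$. By monotone convergence, $D(0)=D(0+)$. Put $R=\lceil\log_N(1/(\sigma\eta^2))\rceil+4$.

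\emph{Step 1: large debts are steep.} Suppose that $u\ge0$ and $D(u-\eta)\le D(u)+R<\infty$, and put $\psi_i=\Phi_i(2\theta_i-u)$. The series for $D(u-\eta)$ dominates the series for $D(u)$ term by term. Hence $D_i(u-\eta)\le D_i(u)+R$ for all $i$, and Lemma~\ref{lem:steep} gives
\[
\sum_i\min\{1,\psi_i\}\le\frac{CR}{\sigma\eta}.
\]
If $\psi_i>0$, then $u<\theta_i$, and \eqref{eq:density} gives $N^{-\psi_i}\ge\mu_i[u-\eta,u]\ge\sigma\eta N^{-D_i(u-\eta)}$. So in all cases $\psi_i\le Z_i:=D_i(u)+2R$. As $Z_i\ge1$,
\[
Z_{i+1}=Z_i+(N-1)\psi_i\le Z_i\bigl(1+(N-1)\min\{1,\psi_i\}\bigr),
\]
and therefore $D(u)\le2R\exp(CR/(\sigma\eta))$. Consequently there is an integer $k_0$ with $2R\le k_0\le\exp(C/(\sigma\eta)^2)$ such that
\begin{equation}\label{eq:steep}
u\ge0,\quad k_0/2<D(u)<\infty\quad\Longrightarrow\quad D(u-\eta)>D(u)+R .
\end{equation}

\emph{Step 2: the debt locates the proposal.} For $k\ge k_0$ let $z_k=\inf\{u>0:D(u)\le k\}\in[0,\bar\theta]$. This sequence is nonincreasing, and $D(z_k)\le k$, with equality if $z_k>0$. By \eqref{eq:steep}, $D(z_k+\eta)\le k-R$. Lemma~\ref{lem:debt}(c) then gives $\Phi_k(z_k+2\eta)\ge\log_N(1/\eta)$, so the interval $(2\theta_k-z_k-2\eta,\,z_k+2\eta)$ has mass at least $1-\eta$. If $z_k-\eta\le\theta_k$, its left endpoint is at least $z_k-4\eta$. Otherwise \eqref{eq:frozen} and \eqref{eq:steep} give $D_k(z_k-\eta)>k+R$, and $\mu_k(-\infty,z_k-\eta]\le\eta$ by Lemma~\ref{lem:debt}(b). In both cases $\mu_k\{|u-z_k|>4\eta\}\le2\eta$.

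It follows that $\rho_k=(z_k-\theta_k)^2+O(\eta)$, and \eqref{eq:feedback} becomes
\[
\theta_{x,k}=\sum_y\kappa_{xy}\bigl(z_{y,k}^2-2\theta_{y,k}z_{y,k}\bigr)+O(\eta).
\]
Subtract this relation at two rounds. Since $2\bar\theta\sum_y\kappa_{xy}\le1/2$, the change of the targets on the right can be absorbed into the left, which gives
\begin{equation}\label{eq:lip}
\max_x|\theta_{x,k}-\theta_{x,l}|\le C\max_x|z_{x,k}-z_{x,l}|+C\eta\qquad(k,l\ge k_0).
\end{equation}

\emph{Step 3: additive windows.} If $k\ge k_0$ and $z_k>\eta$, then $D(z_k-\eta)>k+4$ by \eqref{eq:steep}. Thus $z_k-z_{k+4}\le\eta$ at both states. By \eqref{eq:lip}, $\theta_k-\theta_{k+4}\le C_1\eta$ for all $k\ge k_0$, with a constant $C_1$.

\emph{Step 4: multiplicative windows.} For $i\ge k_0$ and $u>2C_1\eta$, Step~3 and Lemma~\ref{lem:debt}(a) give
\[
\Phi_{i+4}(2\theta_{i+4}-u+2C_1\eta)\ge\Phi_{i+4}(2\theta_i-u)\ge16\,\Phi_i(2\theta_i-u).
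\]
Summation yields $D(u-2C_1\eta)\ge16\,(D(u)-D_{k_0}(0))$. Let $k\ge k_0+2N^{k_0}\log_N(1/\sigma)$, so that $D_{k_0}(0)\le k/2$. If $z_k>2C_1\eta$, then $D(z_k-2C_1\eta)\ge8k$. Hence $z_k-z_{4k}\le2C_1\eta$ at both states, and \eqref{eq:lip} completes the proof.
\end{proof}

\section{The Log-Star Law}

\subsection{Alternating Plateaus}

A plateau is a period in which the target of one state $y$ is nearly constant for much longer than $y$ needs to reach it, while the other state incurs little debt.

\begin{definition}
Let $\{x,y\}=\{1,2\}$, let $0<a\le\delta$, and let $0\le t\le S$ be integers. The tuple $(y,a,\delta,t,S)$ is a \emph{plateau} if
\begin{enumerate}
\item[(P1)] $(1-\delta)a\le\theta_{y,11S}\le\theta_{y,t}\le a$;
\item[(P2)] $D_{y,t}(0)\le S$, and $f_{y,0}\ge N^{-S}$ on $[0,2a]$;
\item[(P3)] $\Phi_{x,k}(2\theta_{x,k})\le1$ for $t\le k\le8S$;
\item[(P4)] $S\ge1/a$ and $S^2\ge\log_N(1/\sigma)$.
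\end{enumerate}
\end{definition}

Each plateau produces another with the states exchanged. Alternative (A) below exponentiates the length $S$ but worsens the precision $\delta$. Alternative (B) restores the precision.

\begin{proposition}[Reproduction of plateaus]\label{prop:step}
There are constants $C_0\ge2$ and $\delta_*\in(0,1/(2C_0)]$ with the following property. Every plateau $(y,a,\delta,t,S)$ with $\delta\le\delta_*$ is followed by a plateau $(x,a',\delta',t',S')$ that satisfies
\begin{equation}\label{eq:next}
a^2/C_0\le a'\le C_0a^2,\qquad S<t'\le S'\le N^{t'},
\end{equation}
and
\[
\textup{(A)}\qquad\delta'=C_0\delta,\qquad S'=N^{2S}.
\]
Suppose in addition that
\begin{equation}\label{eq:extra}
S\le N^t,\qquad t\ge\max\{1/a,\log_N(1/\sigma)\},\qquad\theta_{y,i}-\theta_{y,4i}\le a^2\ \text{ for all }i\ge t .
\end{equation}
Then \textup{(A)} can be replaced by
\[
\textup{(B)}\qquad\delta'=C_0a,\qquad S'=N^{2t}.
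\]
\end{proposition}

\begin{proof}
Set $(m,\lambda)=(S,\delta)$ for (A) and $(m,\lambda)=(t,a)$ for (B). In both cases
\[
S'=N^{2m},\qquad t\le m\le S\le N^m,\qquad m\ge1/a,\qquad m^2\ge\log_N(1/\sigma),\qquad a\le\lambda\le\delta_* .
\]
The constants below do not depend on $\delta_*$. Inequalities that hold for small $a$ and $\delta$, or for large $m$, are ensured by decreasing $\delta_*$. Put $L=\lceil4\log_N(1/a)\rceil\le m$ and $\kappa=\kappa_{xy}$.

\emph{Step 1: state $y$ reaches a level $\ell$.} Let $\ell$ be the least $u\ge0$ such that
\[
(N-1)\,\Phi_{y,i}(2\theta_{y,i}-u)\le\tfrac12\qquad\text{for all }i\ge t .
\]
It exists by continuity, and $\ell\le a$ because $\theta_{y,t}\le a$. By (P2), $D_{y,k}(\ell)\le S+k/2$ for all $k$. Put $v=\ell+a^2$. Then $\mu_{y,0}[\ell,v]\ge N^{-S-L}$, and Lemma~\ref{lem:debt}(c) gives
\begin{equation}\label{eq:reach}
\Phi_{y,k}(v)\ge k/2-2S-L\ge S\qquad(k\ge8S).
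\end{equation}
In particular $v>\theta_{y,8S}\ge(1-\delta)a$, so $a/2\le\ell\le a$.

\emph{Step 2: state $y$ is blocked just below $\ell$.} Put $u_*=\ell-3\lambda a\ge a/4$. The claim is that
\begin{equation}\label{eq:block}
D_{y,\infty}(u_*)\ge\tfrac12N^{3m}.
\end{equation}
In case (A), (P1) gives $2\theta_{y,11S}-u_*\ge2a-\ell+\delta a\ge v$. By \eqref{eq:reach} and Lemma~\ref{lem:debt}(a), $\Phi_{y,11S}(v)\ge N^{3S}$, so the term $i=11S$ of the debt proves \eqref{eq:block}. In case (B), minimality of $\ell$ gives an $i\ge t$ with $(N-1)\Phi_{y,i}(2\theta_{y,i}-\ell+a^2)>1/2$. By \eqref{eq:extra}, $2\theta_{y,4i}-u_*\ge2\theta_{y,i}-\ell+a^2$. By Lemma~\ref{lem:debt}(a), the term $4i$ of the debt is then at least $\frac12N^{3i}\ge\frac12N^{3m}$.

Together with \eqref{eq:frozen} and Lemma~\ref{lem:debt}(b), this shows that
\begin{equation}\label{eq:pinned}
\mu_{y,k}(-\infty,u_*]\le N^{11N^{2m}-N^{3m}/2}\le u_*\qquad\text{if }k\le11S'\text{ and }\theta_{y,k}\le u_* .
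\end{equation}

\emph{Step 3: state $x$ incurs little debt before the next level.} Put
\[
a'=\kappa v^2+a^3\asymp a^2,\qquad t'=\min\{k:\theta_{x,k}\le a'\}.
\]
The two targets are comparable, so (P1) gives $t'>11S$ and $\theta_{x,k}\le Ca$ for $k\ge t$. By \eqref{eq:reach} and Lemma~\ref{lem:feedback}(b),
\begin{equation}\label{eq:drop}
k\ge8S,\quad\Phi_{x,k}(v')\ge L\quad\Longrightarrow\quad\theta_{x,k}\le\kappa v^2+C(v'^2+a^4).
\end{equation}
Suppose that $k\ge8S$ and $\Phi_{x,k}(2\theta_{x,k})\ge L$. Then \eqref{eq:drop} gives first $\theta_{x,k}\le Ca^2$, and then $\theta_{x,k}\le\kappa v^2+Ca^4\le a'$, so $k\ge t'$. In view of (P3), $\Phi_{x,k}(2\theta_{x,k})\le L$ for all $t\le k<t'$. Bounding $D_{x,t}(0)$ by Lemma~\ref{lem:debt}(a) gives
\begin{equation}\label{eq:little}
D_{x,k}(0)\le m^2N^m+NLk\qquad(k\le t').
\end{equation}

\emph{Step 4: the next level is reached early.} Let $k_j=8m^2N^m(4NL)^j\ge8S$ for $j=0,1,2$, and suppose that $t'>k_2$. For $j\in\{0,1\}$ put $u=\theta_{x,k_j}>a'\ge a^4$. By \eqref{eq:frozen} and \eqref{eq:little},
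\[
D_{x,k_{j+1}}(u)=D_{x,k_j}(u)\le2NLk_j=k_{j+1}/2 .
\]
Since $\mu_{x,0}[u,2u]\ge\sigma a^4\ge N^{-m^2-L}$, Lemma~\ref{lem:debt}(c) gives $\Phi_{x,k_{j+1}}(2u)\ge L$. Now \eqref{eq:drop} yields $\theta_{x,k_1}\le Ca^2$ for $j=0$, and then $\theta_{x,k_2}\le\kappa v^2+Ca^4\le a'$ for $j=1$. This contradiction shows that $t'\le k_2$. By \eqref{eq:little},
\begin{equation}\label{eq:early}
\max\{t',D_{x,t'}(0)\}\le Cm^5N^m\le S' .
\end{equation}

\emph{Step 5: the new plateau.} For $t'\le k\le11S'$ one has $2\theta_{y,k}\le Ca'\le u_*$, so \eqref{eq:pinned} applies. It gives $\Phi_{y,k}(2\theta_{y,k})\le-\log_N(1-u_*)\le1$, which is (P3). At $k=11S'$, Lemma~\ref{lem:feedback}(a) gives
\[
\theta_{x,11S'}\ge\kappa u_*^2(1-Ca)\ge(1-C_0\lambda)\,a',
\]
because $u_*\ge(1-8\lambda)v$ and $a'\le(1+Ca)\kappa v^2$. This is (P1) with $\delta'=C_0\lambda\ge a'$. Condition (P2) follows from \eqref{eq:early} and $\sigma\ge N^{-m^2}\ge N^{-S'}$. Condition (P4) follows from $S'\ge N^{2/a}\ge1/a'$ and $S'\ge S$. Finally $t'>11S\ge2m$ gives $S'\le N^{t'}$, so \eqref{eq:next} holds.
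\end{proof}

\subsection{The Main Theorem}

Let $\varphi_{b,s}$ be the normal density with mean $b$ and variance $s^2$.

\begin{theorem}[Log-star law]\label{thm:main}
Take any model satisfying Assumption~\ref{ass:LQ}, in the coordinates \eqref{eq:normal}, and any $N\ge2$ and $M\ge1$. There is $b_0>0$, and for each $b$ with $0<|b|<b_0$ there is $s_0>0$, such that the following holds for $0<s<s_0$. If the initial proposals have continuous densities with
\[
\tfrac12\le f_{1,0}/\varphi_{b,s}\le2\ \text{ on }\U_1,\qquad\tfrac12\le f_{2,0}/\varphi_{0,s}\le2\ \text{ on }\U_2,
\]
then
\begin{equation}\label{eq:main}
\norm{V^\star-W_k}=\exp\bigl(-2^{(1+o(1))\log^*k}\bigr)\qquad(k\to\infty).
\end{equation}
\end{theorem}

\begin{proof}
Assumption~\ref{ass:smooth} holds with $d=1$, so Proposition~\ref{prop:upper} gives the upper bound on the gap. For the lower bound, $|b|$ is taken small first and $s$ is taken small afterwards.

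\emph{Step 1: the first plateau.} The claim is that $(2,a_0,\delta_0,0,S_0)$ is a plateau, where
\[
a_0=\kappa_{21}b^2(1+|b|^{1/4}),\qquad\delta_0=C|b|^{1/4},\qquad S_0=\lfloor|b|^3/s^2\rfloor .
\]
By \eqref{eq:gap}, $\theta_{x,0}\le Cb^2\le\bar\theta$, so Section~5 applies. Moreover $\rho_{1,0}\le b^2+C|b|^3$ and $\rho_{2,0}\le Cb^4$, and \eqref{eq:feedback} gives $\theta_{2,0}\le a_0$. Let $u=|b|(1-|b|^{1/4})$. For $k\le11S_0$, Lemma~\ref{lem:sel}(a) and the Gaussian tail bound give
\[
\mu_{1,k}[-u,u]\le2\exp\Bigl(\frac{11|b|^3\log N}{s^2}-\frac{|b|^{5/2}}{2s^2}\Bigr)\le u .
\]
Lemma~\ref{lem:feedback}(a) now gives (P1), and (P3) follows from $2\theta_{1,k}\le u\le1/2$. Condition (P2) holds because $D_{2,0}=0$ and $f_{2,0}\ge\exp(-Cb^4/s^2)\ge N^{-S_0}$ on $[0,2a_0]$. Condition (P4) holds for small $s$ because $\log(1/\sigma)\le C/s^2$.

\emph{Step 2: infinitely many plateaus.} Take $b$ so small that $C_0^6\delta_0\le\delta_*$. Given a plateau with parameters $a_j,\delta_j,t_j,S_j$, apply Proposition~\ref{prop:step} with (A) if $C_0\delta_j\le\delta_*$, and with (B) otherwise. After (B), the precision is $C_0a_j\le C_0\delta_0$. Thus $\delta_j\le\delta_*$ throughout, and every use of (B) is preceded by five consecutive uses of (A). Also $a_j^3\le a_{j+1}\le a_j/2$.

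It remains to verify \eqref{eq:extra} when (B) is called at index $j$. Let $Z=S_{j-5}\ge1/a_0$. By (P4) at index $j-5$,
\[
1/a_j\le Z^{243},\qquad1/\sigma\le N^{Z^2}.
\]
Each use of (A) gives $S_{i+1}\ge e^{S_i}$. For small $b$, hence large $Z$,
\[
t_j>S_{j-1}\ge\exp\exp\exp\exp Z\ge\exp\exp\bigl(C/(\sigma a_j^2)^2\bigr),
\]
with the constant $C$ of Lemma~\ref{lem:slow}. That lemma, with $\eta=a_j^2$, gives the third condition in \eqref{eq:extra}. The second follows from the same bounds, and the first from \eqref{eq:next}. The construction therefore never stops.

\emph{Step 3: counting.} Since $a_j\to0$, the runs of (A) between successive uses of (B) have lengths tending to infinity. So (A) is used $j-o(j)$ times before index $j$. As $S_j$ is increasing, $\log^*S_j\ge j-o(j)$. On the other hand, \eqref{eq:next} gives $\log(C_0/a_j)\le2^j\log(C_0/a_0)$. For large $k$ choose $j$ with $S_{j-1}<k\le S_j$. Then $j\le(1+o(1))\log^*k$, and (P1) gives $\norm{w_k}\ge ca_j$. Hence
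\[
\log_2\log(1/\norm{w_k})\le j+O(1)\le(1+o(1))\log^*k .\qedhere
\]
\end{proof}

\begin{remark}
The hypothesis covers truncated Gaussians and an open set of densities around them. One proposal is centered exactly at its optimal action, and the other may be centered arbitrarily close to its own. The rate \eqref{eq:main} involves none of $\beta$, $N$, and $M$. It is not asserted for every initial proposal.
\end{remark}

\section{Repair by One Fresh Candidate}

Modify the refitting step so that $\mu_{x,k+1}$ is the law of the best among $N$ draws from $\mu_{x,k}$ and one draw from $\mu_{x,0}$, all independent. The device is the random immigrant of genetic algorithms \cite{Gre}, and it is related to mixing with a reference policy \cite{WIND}. Here it removes the dependence of the recovery time on the past.

\begin{theorem}[Convergence with a fresh candidate]\label{thm:fresh}
For the modified iteration, $W_k\uparrow V^\star$, and the following hold.
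\begin{enumerate}
\item[(a)] For all integers $h,m\ge0$,
\[
\norm{w_{h(m+1)}}\le\norm{V^\star-V_{N^m}}+\beta^h\norm{w_0}.
\]
Under Assumption~\ref{ass:cov}, the gap is at most $\xi\in(0,1)$ after $O\bigl(\frac1{1-\beta}\log^2\frac2{\xi(1-\beta)}\bigr)$ rounds, with a constant depending only on $c_0$ and $d$.
\item[(b)] Under Assumption~\ref{ass:smooth}, $\limsup_k\norm{w_k}^{1/k}\le N^{-1/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A lower set $E$ at round $k$ now satisfies $\mu_{x,k+1}(E)=\mu_{x,k}(E)^N\mu_{x,0}(E)$. So $W_k$ increases as before, and for $k>j$ the conclusion of Lemma~\ref{lem:sel}(b) can be replaced by
\begin{equation}\label{eq:fresh}
\mu_{x,k}(E_k)\le\mu_{x,0}(E_j)^{N^{k-j-1}} .
\end{equation}

(a) With \eqref{eq:fresh}, the proof of \eqref{eq:compare} gives $W_{j+m+1}\ge\T^{\mu_0}_{N^m}W_j$. Iterating from $W_0\ge V_{N^m}-\norm{w_0}$ proves the displayed bound. Next,
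\[
(1-\beta)\norm{V^\star-V_K}\le\norm{V^\star-\T_K^{\mu_0}V^\star}.
\]
The right side tends to $0$ by full support, so $W_k\uparrow V^\star$. Under Assumption~\ref{ass:cov} it is at most $\eta+2(1-\beta)^{-1}e^{-Kc_0\eta^d}$. Take $\eta=\xi(1-\beta)/4$, $K=N^m$, $m=\lceil C\log(1/\eta)\rceil$, and $h=\lceil(1-\beta)^{-1}\log(1/\eta)\rceil$.

(b) Suppose $\eps_j\le\eta\le1/e$. With \eqref{eq:fresh}, the proof of \eqref{eq:local} gives $\eps_k\le C\eta^2+C\exp(-c\eta^dN^{k-j-1})$. Hence there is $C'\ge1$ such that $\eps_k\le C'\eta^2$ once
\[
k-j\ge d\log_N(1/\eta)+\log_N\log(1/\eta)+C .
\]
Start from a round at which $\eps_j\le e^{-2}/C'$. Summing these delays shows that, uniformly in $\lambda\in[1,2]$, the level $e^{-\lambda2^h}/C'$ is reached within $d\lambda2^h/\log N+O(h^2)$ further rounds. Every small level $\eta$ has this form, so it is reached by round $(d+o(1))\log_N(1/\eta)$.
\end{proof}

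\begin{remark}
The exponent in (b) is within a factor of two of the best possible. Indeed $\mu_{x,k+1}\le N\mu_{x,k}+\mu_{x,0}$ implies $\mu_{x,k}\le2N^k\mu_{x,0}$. If $\mu_{x,0}(B(u_x^\star,\eta))\le C\eta^d$ at some state, then at least half of the mass of $\mu_{x,k}$ lies at distance at least $cN^{-k/d}$ from $u_x^\star$, and \eqref{eq:gap} gives $w_k(x)\ge cN^{-2k/d}$.
\end{remark}

\section{Examples}

\subsection{Example 1: Six States}

Use the chain of Theorem~\ref{thm:worst}(b) with $N=2$, $M=1$, and $\zeta_i=3^{1-i}$. At round $t_{i+1}$, \eqref{eq:chain} forces $\pi_k(i)\ge2/3$, so \eqref{eq:recover} gives $t_{i+1}\ge t_i+2^{t_i}$. From $t_1=0$,
\[
t_2\ge1,\qquad t_3\ge3,\qquad t_4\ge11,\qquad t_5\ge2059,\qquad t_6>2^{2059}.
\]
Thus the sixth state ranks its two actions in the wrong order for more than $2^{2059}$ rounds. Value iteration solves this model in six steps.

\subsection{Example 2: Two Identical States}

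Let $\U_x=[-1,1]$, $r_x(u)=-u^2$, and $p_{xy}(u)=(2-u)/8$ for $x,y\in\{1,2\}$. Then $V^\star=0$ and Assumption~\ref{ass:LQ} holds. For initial proposals as in Theorem~\ref{thm:main}, the gaps as $k\to\infty$ are the following.
\begin{center}
\begin{tabular}{lll}
\hline
scheme & gap & source\\
\hline
fixed proposal, pool of size $k$ & $O(k^{-2})$ & \cite{DZ}\\
$k$ rounds of the winner iteration & $\exp(-2^{(1+o(1))\log^*k})$ & Theorem~\ref{thm:main}\\
$k$ rounds with a fresh candidate & at most $N^{-(1-o(1))k}$ & Theorem~\ref{thm:fresh}\\
\hline
\end{tabular}
\end{center}
The first row also follows directly from $\norm{V^\star-V_k}\le(1-\beta)^{-1}\max_x\E\min_{i\le k}U_i^2$, with $U_i$ drawn from $\mu_{x,0}$. If the transitions are frozen at $p_{xy}=1/4$, the ranking never changes, $W_k=V_{MN^k}$, and the winner iteration has gap $O(N^{-2k})$. The slowdown is therefore due entirely to the dependence of the transitions on the action.

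\section{Conclusion}

Training a proposal on its own winners reaches the optimal value of a discounted MDP with any fixed pool size $N\ge2$. In the worst case, however, each Bellman step costs one exponentiation of the number of rounds. On fixed linear-quadratic models, the same can be true of essentially every squaring of the error, forever. Both effects occur with exact evaluation and exact refitting, and one fresh candidate removes them. Open questions include the effect of finite samples and parametric refits, the rates under damped updates, and the description of all initial proposals for which the log-star law holds.

\end{document}
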